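\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ls}{\lambda^\star}
\newcommand{\xs}{x^\star}
\newcommand{\us}{u^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\hspace{.5em}}

\title{Rank-1 Matrix Completion with Randomly Initialized\\ Gradient Descent up to the Sharp Noise Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim and Chung proved that vanilla gradient descent (GD) with a small random initialization completes a symmetric rank-1 matrix from $n\,\mathrm{poly}(\log n)$ noisy entries. Their theorem needs the effective noise level $\tau=(\sigma/\ls)\sqrt{n/p}$ to vanish, where $\sigma^2$ is the noise variance, $\ls$ is the nonzero eigenvalue and $p$ is the sampling rate. We prove that the same algorithm succeeds whenever $\tau$ stays below a constant less than $1$. The iterates converge to a vector whose squared correlation with the ground truth is $1-\tau^2+o(1)$. No estimator can guarantee a larger correlation, and none can guarantee a positive one when $\tau\ge1$. We also determine the number of iterations up to a factor $1+o(1)$, and we allow initializations as large as the ground truth. Near the threshold, GD first fits the noise and stays on a plateau for order $\log n$ iterations. We analyze it by freezing two scalars per iteration and proving concentration uniformly over their values.
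\end{abstract}

\section{Introduction}
Matrix completion asks for a low-rank matrix given a random subset of its entries \cite{CR}. In applications the entries are noisy, and the usual method is to factor the matrix and run gradient descent (GD) on the squared error from a random point. Most of the theory concerns modified procedures, which start from a spectral estimate \cite{KMO,MWCC} or penalize large rows \cite{GLM}.

Kim and Chung \cite{KC} analyzed the unmodified algorithm for an $n\times n$ matrix $\ls\us u^{\star\top}$ with incoherence $\mu$, observed at rate $p$ under Gaussian noise of variance $\sigma^2$. They showed that GD reaches a neighborhood of the truth in $O(\log n)$ steps if $np\gtrsim\mu^5\log^{22}n$ and the initialization is small. In terms of the effective noise level
\begin{equation}\label{eq:tau}
\tau:=\frac{\sigma}{\ls}\sqrt{\frac np},
\end{equation}
their main theorem assumes $\tau\lesssim\mu\sqrt{\log n/(np)}$. Random matrix theory, on the other hand, indicates that the data remain informative until $\tau=1$. This leaves the following question.
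\begin{center}
\textit{How much noise can randomly initialized GD tolerate, and how accurate is its output?}
\end{center}

We show that GD works throughout the range $\tau<1$, and that the direction it finds has the best correlation that any estimator can guarantee. The result holds under a weaker sampling condition than that of \cite{KC} and without a small initialization. It gives convergence for all time and the leading constant in the number of iterations.

At a constant noise level the trajectory differs from the low-noise one. The signal starts a factor $\sqrt n$ below the rest of the iterate, and now the rest grows exponentially too. For any given polynomial initialization size, if $\tau$ is close enough to $1$, the noise component reaches constant size while the signal is still polynomially small. The iterates are then far from the noiseless trajectory, and the cubic term of the gradient is of the same order as the linear term. We must show that this nonlinear dynamics keeps the iterates incoherent and does not erase the signal.

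\head{Related Works}
The closest work is \cite{KC}. Besides its main theorem, it sketches in an appendix how an initialization of size $n^{-1/4}$ allows a larger $\tau$, with the powers of $\mu$ and $\log n$ left unspecified. From a spectral initialization, Ma, Wang, Chi and Chen \cite{MWCC} require $\tau\ll(\mu\log^3n)^{-1/2}$ in rank one. The analysis of regularized estimators in \cite{CCFMY} requires $\tau\ll(\mu\log n)^{-1/2}$. Ma and Fattahi \cite{MF} extended small initialization to general rank, with fewer logarithmic factors than ours, for noiseless data. Cai, Lu and You \cite{CLY} obtained near-optimal sampling rates for Riemannian methods with a designed initialization. We know of no guarantee for GD in matrix completion, from any initialization, that reaches the sharp noise threshold.

The value $\tau=1$ is the Baik--Ben Arous--P\'ech\'e transition for the leading eigenvector \cite{BBP,FP,BGN}. Such transitions are known for spectral matrix completion \cite{KM} and for sparse noise \cite{DFW}. For fully observed matrices, the information-theoretic limit was found in \cite{LM}, and there are analyses of gradient flow \cite{BM}, Langevin dynamics \cite{GGY} and randomly initialized message passing \cite{LFW}. With full observation, GD decouples in the eigenbasis of the data, up to one scalar. Missing entries destroy this structure. The spectral and information-theoretic facts below are adaptations of known results, and our contribution is the analysis of GD.

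We use leave-one-out sequences as in \cite{MWCC,KC}, and a linear comparison sequence similar to one in \cite{KC}. Covering a small set of data-dependent coefficients is a device also used for message passing in \cite{LW}. Our symmetry argument serves the same purpose as the random-sign sequences of \cite{CCFM}.

\head{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\circ$ for the entrywise product, $x^2=x\circ x$, and $a_+=\max\{a,0\}$. In any norm, $\|x\pm y\|$ is the smaller of $\|x+y\|$ and $\|x-y\|$. The vector $[x]_a$ is $x$ with each entry clipped to $[-a,a]$. Throughout, $L=\log n$ and $n$ is large. The constants in $\lesssim$ and $O(\cdot)$, and the rates in $o(\cdot)$, depend only on the constants $c_0,k_0,\bar\eta$ of Theorem~\ref{thm:main}.

\section{Problem Formulation}
We use the model of \cite{KC}. The ground truth is $M^\star=\xs x^{\star\top}$, where $\xs=\sqrt{\ls}\,\us$, $\|\us\|=1$ and $\|\us\|_\infty=\sqrt{\mu/n}$. For $i\le j$, let $\delta_{ij}\sim\mathrm{Bernoulli}(p)$ and $Z_{ij}\sim\mathcal N(0,1)$ be independent, and extend both arrays symmetrically. We observe $M^\star_{ij}+\sigma Z_{ij}$ on $\Omega=\{(i,j):\delta_{ij}=1\}$, and we set $M^\circ_{ij}=\delta_{ij}(M^\star_{ij}+\sigma Z_{ij})/p$. The loss and the algorithm are
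\[
f(x)=\frac1{4p}\sum_{(i,j)\in\Omega}\big((xx^\top)_{ij}-M^\star_{ij}-\sigma Z_{ij}\big)^2,
\qquad x_{t+1}=x_t-\eta\nabla f(x_t),
\]
where $x_0\sim\mathcal N(0,\beta_0^2I/n)$ is independent of the data.

\section{Main Results}
Put $\bar\eta=\eta\ls$. The convergence time involves three growth rates,
\[
r_0=\log(1+2\bar\eta\tau),\qquad r_1=\log\big(1+\bar\eta(1+\tau^2)\big),\qquad r_2=\log\big(1+\bar\eta(1-\tau)^2\big).
\]
Since $r_2\le r_1\le r_0+r_2$, there is $\vartheta\in[0,1]$ with $r_1-r_2=(1-\vartheta)r_0$. We take $\vartheta=0$ if $\tau=0$. Define
\[
T^\circ=\max\left\{\frac{\frac12\log n+B}{r_1},\ \frac{\frac12\log n+\vartheta B}{r_2}\right\},
\qquad B=\log\frac{\sqrt{\ls}}{\beta_0}.
\]

\begin{theorem}\label{thm:main}
Fix $c_0\in(0,1)$, $k_0>0$ and $\bar\eta\in(0,0.1]$. Suppose that
\[
np\ge\mu^2\log^{20}n,\qquad 0\le\tau\le1-c_0,\qquad \sqrt{\ls}\,n^{-k_0}\le\beta_0\le\sqrt{\ls}.
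\]
With probability $1-O(1/\log n)$, the iterates converge to a point $x_\infty$ such that
\begin{gather}
\frac{(u^{\star\top}x_\infty)^2}{\|x_\infty\|^2}=1-\tau^2+o(1),\qquad \|x_\infty\|^2=(1+\tau^2+o(1))\ls,\label{eq:overlap}\\
\|x_\infty\pm\xs\|^2=(1+o(1))\big(2+\tau^2-2\sqrt{1-\tau^4}\big)\|\xs\|^2.\label{eq:error}
\end{gather}
On the same event there is a time $T^\star=(1+o(1))T^\circ$ such that, for all $t\ge T^\star$,
\begin{align}
\|x_t-x_\infty\|&\lesssim\frac1{\log^2n}\Big(1-\frac{\bar\eta c_0^2}8\Big)^{t-T^\star}\|\xs\|,\label{eq:linear}\\
\|x_t\pm\xs\|_\infty&\lesssim\Big(\tau\log^2n+\frac1{\log^2n}\Big)\|\xs\|_\infty,\label{eq:entry}
\end{align}
whereas $|u^{\star\top}x_t|\le\|\xs\|/\log n$ for all $t\le T^\star-C\log\log n$, with $C$ a constant.
\end{theorem}

The next theorem shows that the threshold and the correlation in \eqref{eq:overlap} cannot be improved. It transfers a result of Lelarge and Miolane \cite{LM} to partial observations.

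\begin{theorem}\label{thm:lower}
Let $\xs\sim\mathcal N(0,I/n)$, let $\sigma=\tau\sqrt{p/n}$ with $\tau>0$ fixed, and let $np\to\infty$. Every unit vector $\hat u$ computed from the observations, possibly with independent randomness, satisfies
\[
\limsup_{n\to\infty}\E(\hat u^\top\xs)^2\le(1-\tau^2)_+.
\]
\end{theorem}

\head{Noise Size}
Theorem~\ref{thm:main} admits a $\sigma$ larger than in \cite[Theorem 3.1]{KC} by a factor of order $\sqrt{np}/(\mu\sqrt{\log n})$. For a fixed $\bar\eta$, the hypotheses of that theorem imply ours and force $\tau\lesssim\log^{-10}n$. In that case \eqref{eq:error}--\eqref{eq:entry} give relative $\ell_2$ and $\ell_\infty$ errors $O(\log^{-2}n)$ at time $T^\star$, in place of $O(\log^{-1/2}n)$. The two leave-one-out bounds in that theorem serve to invoke the local theory of \cite{MWCC}. We do not need them, since we prove convergence directly.

\head{Estimation Error}
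The random vector in Theorem~\ref{thm:lower} has $\ls=1+o(1)$ and $\mu=O(\log n)$ with probability tending to one. The direction of $x_\infty$ is therefore asymptotically optimal in the worst case over such signals. Its length is inflated by the factor $\sqrt{1+\tau^2}$, so we do not claim that \eqref{eq:error} is optimal for constant $\tau$. As $\tau\to0$ the relative error is $(1+o(1))\tau$, and for $\tau=0$ recovery is exact.

\head{Convergence Time}
For small $\bar\eta$,
\[
T^\circ\approx\frac1{\bar\eta}\max\left\{\frac{\log(\sqrt{\ls n}/\beta_0)}{1+\tau^2},\ \frac{\log\sqrt n}{(1-\tau)^2}\right\}.
\]
The first term is the time for the signal to grow to full size, and at $\tau=0$ it is the time found in \cite{KC}. The second is the time for the signal to overtake the fitted noise. It diverges as $\tau\to1$.

\medskip
Our last result describes the trajectory up to time $T^\star$.

\begin{theorem}\label{thm:traj}
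Let $y_0=x_0$ and $y_{t+1}=(1-\eta\|x_t\|^2)y_t+\eta M^\circ y_t$. Under the conditions of Theorem~\ref{thm:main}, with probability $1-O(1/\log n)$, for all $t\le T^\star$,
\[
\|x_t-y_t\|\lesssim\frac{\mu\log^9n}{\sqrt{np}}\|y_t\|,\qquad
\|x_t\|_\infty\lesssim\sqrt{\frac\mu n}\,\log^3n\,\|x_t\|.
\]
\end{theorem}

\head{Implicit Regularization}
GD thus follows a shifted power method on the noisy matrix $M^\circ$. It remains incoherent even while it is fitting noise.

\section{Linear Dynamics and Proof Sketch}
By rescaling, assume $\ls=1$, so that $\eta=\bar\eta$. Write
\[
u=\us,\quad A=M^\circ,\quad d=np,\quad \nu=\mu/\sqrt d\le L^{-10},\quad h=2\tau+1/L,\quad T=\lceil C_0L\rceil.
\]
The constant $C_0$ is fixed in Appendix~\ref{app:III}. Define $K_{ij}=\delta_{ij}/p-1$ and $W_{ij}=\delta_{ij}Z_{ij}/\sqrt d$. Then $A=uu^\top+H$ with $H=\tau W+K\circ uu^\top$, and the update is
\begin{equation}\label{eq:gd}
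x_{t+1}=\big((1-\eta\|x_t\|^2)I+\eta A\big)x_t-\eta R(x_t),\qquad R(x):=(Kx^2)\circ x.
\end{equation}
Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$, let $v$ be a leading unit eigenvector, and let $\Pi=I-vv^\top$.

\begin{lemma}\label{lem:spec}
With probability $1-O(1/L)$, we have $\|K\|\lesssim n/\sqrt d$, $\|H\|\le h$, $\|H\|\lesssim\tau+\nu$, and
\[
\lambda_1=1+\tau^2+o(1),\qquad (u^\top v)^2=1-\tau^2+o(1),\qquad \max_{i\ge2}|\lambda_i|\le h.
\]
\end{lemma}

In particular, $\Delta:=\lambda_1-h=(1-\tau)^2+o(1)\ge c_0^2/2$. We first drop $R$ from \eqref{eq:gd} and replace $\|x_t\|^2$ by arbitrary numbers $q_t\in[0,4]$. Set
\begin{gather*}
\Psi_{s,t}=\prod_{k=s}^{t-1}\big((1-\eta q_k)I+\eta A\big),\qquad y_t=\Psi_{0,t}x_0,\qquad S_t=|v^\top y_t|,\\
g_t=1-\eta q_t+\eta h\in[0.6,1.3],\qquad G_t=\beta_0\prod_{s<t}g_s.
\end{gather*}
Here $S_t$ is the size of the signal, and $G_t$ measures growth at the edge of the noise spectrum. With $c_1=\eta c_0^2/3$,
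\begin{equation}\label{eq:gap}
\|\Psi_{s,t}\Pi\|\le\frac{G_t}{G_s},\qquad S_{t+1}=(g_t+\eta\Delta)S_t,\qquad \frac{S_{t+1}}{G_{t+1}}\ge(1+c_1)\frac{S_t}{G_t}.
\end{equation}

\begin{lemma}\label{lem:init}
With probability $1-O(1/L)$,
\[
\|x_0\|\le2\beta_0,\qquad \|x_0\|_\infty\le\frac{L\beta_0}{\sqrt n},\qquad \frac{\beta_0}{L\sqrt n}\le S_0\le\frac{L\beta_0}{\sqrt n},
\]
and $L^{-3/4}G_t\lesssim\|\Pi y_t\|\le2G_t$ for every choice of $(q_s)$ and every $t\le T$.
\end{lemma}

The lower bound on $\|\Pi y_t\|$ is what makes constant noise tractable. Perturbations are amplified by $G_t/G_s$, which can be a power of $n$, but the iterate is amplified by the same factor up to logarithms.

Two tasks remain before $R$ can be neglected. We must show that $x_t$ is incoherent, which makes $\|R(x_t)\|/\|x_t\|$ logarithmically small. We must also show that $v^\top R(x_t)$ is initially smaller by a further factor of about $\sqrt n$, because the signal is that small. Section~\ref{sec:frozen} does both. Sections~\ref{sec:I} and~\ref{sec:III} then follow $G_t$ and $S_t$ through three phases.

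\section{Frozen Sequences}\label{sec:frozen}
We replace the two scalars $\|x_t\|^2$ and $u^\top x_t$ in the update by deterministic parameters
\[
\theta=(q_t,m_t)_{t<T}\in\Theta:=([0,4]\times[-2,2])^T.
\]
This turns the unstable term $uu^\top x_t$ into an external force $m_tu$. Since $\Theta$ has dimension $O(L)$, a union bound over $\theta$ costs only logarithmic factors. Define
\[
J_t=\eta\sum_{s<t}\frac{G_t}{G_{s+1}}|m_s|,\qquad N_t=G_t+J_t,\qquad \bar N_t=\min\{N_t,L\},\qquad \xi_t=\frac{LG_t}{\sqrt n}.
\]
For constants $C_1,C_2$, we clip the nonlinearity as follows:
\[
R_t(z)=\big[K[z]_{a_t}^2\big]_{b_t}\circ[z]_{a_t},\qquad a_t=C_1L^2\sqrt{\mu/n}\,\bar N_t,\qquad b_t=C_2\nu L^4\bar N_t^2.
\]
The map $R_t$ is odd. On the event of Lemma~\ref{lem:spec}, it is globally Lipschitz with constant at most
\begin{equation}\label{eq:eps}
b_t+2a_t^2\|K\|\le\eps:=C_3\nu L^6=O(L^{-4}),
\end{equation}
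where $C_3$ depends on $C_1$ and $C_2$. The \emph{frozen sequence} is given by $z_0=x_0$ and
\[
z_{t+1}=F_t(z_t),\qquad F_t(z):=\big((1-\eta q_t)I+\eta H\big)z+\eta m_tu-\eta R_t(z).
\]

The first lemma shows that the clipping is inactive whenever $N_t\le L$. Its proof deletes one coordinate at a time.

\begin{lemma}\label{lem:inc}
The constants $C_1,C_2$ can be chosen so that, with probability $1-O(1/L)$, for all $\theta\in\Theta$ and $t\le T$,
\[
\|z_t\|_\infty\le C_1L^2\sqrt{\tfrac\mu n}\,N_t,\qquad
\|K[z_t]_{a_t}^2\|_\infty\le C_2\nu L^4N_t^2,\qquad
\|Hz_t\|_\infty\lesssim(\tau+\nu)L^2\sqrt{\tfrac\mu n}\,N_t.
\]
\end{lemma}

The second lemma supplies the factor $1/\sqrt n$. Without the force, $R_t(z_t)$ is an odd Lipschitz function of the Gaussian vector $x_0$, so its projections concentrate around zero.

\begin{lemma}\label{lem:dec}
With probability $1-O(1/L)$, for all $\theta\in\Theta$, all $t\le T$ and all
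$w\in\{v\}\cup\{(G_s/G_k)\Psi_{s,k}\Pi u:0\le s\le k\le T\}$,
\[
|w^\top x_0|\lesssim\xi_0,\qquad |w^\top R_t(z_t)|\lesssim\eps(\xi_t+J_t).
\]
\end{lemma}

Both lemmas are uniform in $\theta$, so we may substitute the values that GD produces. From now on we work on the events of the four lemmas above.

\begin{lemma}\label{lem:track}
Take $q_t=\|x_t\|^2$ and $m_t=u^\top x_t$. For all $t\le T$, we have $\|x_t\|\le2$, $N_t\le L$, $x_t=z_t$, $R(x_t)=R_t(x_t)$, and
\begin{gather}
|v^\top(x_t-y_t)|\lesssim\eps L^3S_t,\qquad \|\Pi(x_t-y_t)\|\lesssim\eps(LG_t+S_t),\label{eq:track}\\
|m_t|\lesssim S_t+\xi_t,\qquad N_t\lesssim G_t+S_t,\qquad L^{-3/4}G_t+S_t\lesssim\|x_t\|\lesssim G_t+S_t.\label{eq:sizes}
\end{gather}
\end{lemma}

Lemma~\ref{lem:init} and \eqref{eq:track} give $\|x_t-y_t\|\lesssim\eps L^3\|y_t\|$, and \eqref{eq:sizes} gives $N_t\lesssim L^{3/4}\|x_t\|$. Together with Lemma~\ref{lem:inc}, this proves the bounds of Theorem~\ref{thm:traj} for all $t\le T$. We will have $T^\star\le T$.

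\section{Phases I and II: Growth and Plateau}\label{sec:I}
Phase~I ends at the first time $T_1$ at which $\max\{G_t,S_t\}\ge1/L$. Until then $q_t$ is negligible, so $\log G_t$ and $\log S_t$ grow at rates $r_0$ and $r_1$. Phase~II ends at the first time $T_2\ge T_1$ at which $S_t\ge G_t$. It is empty if the signal is already ahead at $T_1$. Otherwise $\|x_t\|^2$ settles near the spectral edge $2\tau$. This stops the growth of the noise and lowers the rate of the signal to $r_2$.

\begin{lemma}\label{lem:time}
We have $T_2=(1+o(1))T^\circ$, $1/L\le S_{T_2}\lesssim1$, and
\begin{equation}\label{eq:plateau}
\sum_{T_1\le t<T_2}\big|\|x_t\|^2-h\big|\lesssim\log L.
\end{equation}
Moreover, $|u^\top x_t|\le1/L$ for $t\le T_2-C\log L$, with $C$ a constant.
\end{lemma}

\section{Phase III: Convergence}\label{sec:III}
After $T_2$ the iterate aligns with $v$, and a scalar recursion brings its length to $\sqrt{\lambda_1}$. Near that point, the GD map contracts distances between incoherent vectors. By time $T$ the steps are so short that all later iterates stay incoherent, so no further probabilistic estimate is needed.

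\begin{lemma}\label{lem:conv}
Choose the sign of $v$ so that $v^\top x_0>0$. The iterates converge to a point $x_\infty$ with $\|x_\infty-\sqrt{\lambda_1}\,v\|\lesssim L^{-2}$, and \eqref{eq:error} holds. There is $T^\star=T_2+O(\log L)\le T$ such that \eqref{eq:linear} and \eqref{eq:entry} hold for all $t\ge T^\star$.
\end{lemma}

Lemmas~\ref{lem:spec}, \ref{lem:time} and~\ref{lem:conv} together prove Theorem~\ref{thm:main}.

\section{Discussion}
For rank-1 matrix completion, vanilla GD from a random point reaches the optimal noise threshold and the optimal correlation. Several questions remain. The exponent $20$ in the sampling condition comes from our estimates, and we expect a much smaller one to suffice. We have assumed Gaussian noise and a fixed $\bar\eta$, and we have not treated the critical regime $\tau\to1$.

In rank $r$, one expects GD to find each component whose eigenvalue exceeds $\sigma\sqrt{n/p}$. The frozen parameters would then be $r\times r$ matrices, which still admit a small net. However, $G_t$ would become a product of noncommuting matrices, and we do not have an analogue of Lemma~\ref{lem:init} for it.

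\begin{thebibliography}{99}\small
\bibitem{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.}, 2005.
\bibitem{BvH} A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.}, 2016.
\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.}, 2011.
\bibitem{BM} A. Bodin and N. Macris. Rank-one matrix estimation: analytic time evolution of gradient descent dynamics. arXiv:2105.12257.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CLY} J.-F. Cai, X. Lu and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.
\bibitem{CR} E. J. Cand\`es and B. Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.}, 2009.
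\bibitem{CCFM} Y. Chen, Y. Chi, J. Fan and C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. \emph{Math. Program.}, 2019.
\bibitem{CCFMY} Y. Chen, Y. Chi, J. Fan, C. Ma and Y. Yan. Noisy matrix completion: understanding statistical guarantees for convex relaxation via nonconvex optimization. \emph{SIAM J. Optim.}, 2020.
\bibitem{DFW} I. Dumitriu, JD Flynn and Z. Wang. BBP phase transition for a doubly sparse deformed model. arXiv:2603.04832.
\bibitem{FP} D. F\'eral and S. P\'ech\'e. The largest eigenvalue of rank one deformation of large Wigner matrices. \emph{Comm. Math. Phys.}, 2007.
\bibitem{GLM} R. Ge, J. D. Lee and T. Ma. Matrix completion has no spurious local minimum. \emph{NeurIPS}, 2016.
\bibitem{GGY} R. Gheissari, C. Grant and T. Yu. Mixing times of Langevin dynamics for spiked matrix models. arXiv:2604.20008.
\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai and S. Verd\'u. Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inform. Theory}, 2011. arXiv:1004.3332.
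\bibitem{KM} R. H. Keshavan and A. Montanari. Regularization for matrix completion. \emph{ISIT}, 2010.
\bibitem{KMO} R. H. Keshavan, A. Montanari and S. Oh. Matrix completion from noisy entries. \emph{J. Mach. Learn. Res.}, 2010.
\bibitem{KC} D. Kim and H. W. Chung. Rank-1 matrix completion with gradient descent and small random initialization. \emph{NeurIPS}, 2023. arXiv:2212.09396.
\bibitem{LM} M. Lelarge and L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. \emph{Probab. Theory Related Fields}, 2019. arXiv:1611.03888.
\bibitem{LFW} G. Li, W. Fan and Y. Wei. Approximate message passing from random initialization with applications to $\mathbb Z_2$ synchronization. arXiv:2302.03682.
\bibitem{LW} G. Li and Y. Wei. A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313.
\bibitem{MWCC} C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in nonconvex statistical estimation. \emph{Found. Comput. Math.}, 2020.
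\bibitem{MF} J. Ma and S. Fattahi. Convergence of gradient descent with small initialization for unregularized matrix completion. \emph{COLT}, 2024.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Spectral Analysis}
We use the standard Bernstein, Gaussian Poincar\'e, Gaussian concentration and convex concentration inequalities \cite{BLM}. We also use \cite[Theorem 1.1]{BvH}: if $X$ is symmetric with independent entries $X_{ij}\sim\mathcal N(0,\sigma_{ij}^2)$ for $i\le j$, then for $0<a\le1/2$,
\begin{equation}\label{eq:bvh}
\E\|X\|\le(1+a)\Big(2\max_i\big(\textstyle\sum_j\sigma_{ij}^2\big)^{1/2}+6\max_{ij}\sigma_{ij}\sqrt{L/\log(1+a)}\Big).
\end{equation}

\begin{lemma}\label{lem:W}
Let $\omega_i=\min\{1,\lambda_i(W)_+/2\}$, with the eigenvalues in decreasing order. With probability $1-O(1/L)$:
\begin{enumerate}
\item[(a)] $\|W\|\le2+O(L^{-2})$, $\|K\|\lesssim n/\sqrt d$ and $\|Ku^2\|_\infty\le\nu L$;
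\item[(b)] for each fixed $k$, $u^\top W^ku$ is within $o(1)$ of the $k$th moment of the semicircle law on $[-2,2]$;
\item[(c)] $\sum_i\omega_i^{2T}\gtrsim nL^{-3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Symmetrization and \eqref{eq:bvh}, applied conditionally on $\Omega$, give $\E\|K\|\lesssim(\sqrt d/p)\E\|W\|\lesssim n/\sqrt d$. The norm $\|K\|$ is convex and $(\sqrt2/p)$-Lipschitz in $(\delta_{ij})$. Hence it exceeds its mean by at most $O(\sqrt L/p)=O(n/\sqrt d)$, with probability $1-1/n$. Bernstein's inequality shows, with probability $1-O(1/n)$, that $\|Ku^2\|_\infty\lesssim\sqrt{\mu L/d}+\mu L/d=o(\nu L)$ and that all degrees $\sum_j\delta_{ij}$ lie in $d(1\pm L^{-2})$.

Condition on such an $\Omega$ for the rest of the proof. The map $(Z_{ij})_{i\le j}\mapsto W$ is $\sqrt{2/d}$-Lipschitz into the Frobenius norm. The bound on $\|W\|$ follows from \eqref{eq:bvh} with $a=L^{-2}$ and Gaussian concentration.

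(b) The law of $W$ is invariant under negation and under conjugation by diagonal sign matrices. So $\E W^k$ is diagonal, and it vanishes for odd $k$. For $k=2j$, expand $\E(W^{2j})_{ii}$ over closed walks that use each edge an even number of times. Walks with $j+1$ distinct vertices contribute $(1+o(1))\mathrm{Cat}_j$, where $\mathrm{Cat}_j$ is the Catalan number. There are $O_k(d^{j-1})$ other walks, each of weight $O_k(d^{-j})$.

The Poincar\'e inequality gives $\mathrm{Var}(u^\top W^ku)\le(2k^2/d)\E\|W\|^{2k-2}=O_k(1/d)$. A deviation larger than $d^{-1/4}$ thus has probability $O_k(d^{-1/2})$. Take a union bound over $k\le k_n$, where $k_n\to\infty$ slowly enough.

(c) Every term in Wick's formula for $\E\,\mathrm{tr}\,W^{2T}$ is nonnegative. Keep only the noncrossing pairings and, for each, the walks in which paired steps traverse an edge in opposite directions. These walks are the maps from a plane tree with $T$ edges into $\{1,\dots,n\}$, with weight $\delta_{ij}/d$ per edge. Summing from the leaves inward gives
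\[
\E\,\mathrm{tr}\,W^{2T}\ge n\,\mathrm{Cat}_T(1-L^{-2})^T\gtrsim n4^TT^{-3/2}.
\]
Let $Q=(\sum_i\lambda_i(W)_+^{2T})^{1/2T}$ and $\bar Q=(\E Q^{2T})^{1/2T}$. By symmetry, $\bar Q^{2T}=\frac12\E\,\mathrm{tr}\,W^{2T}$, so $\bar Q\ge1$. By the Hoffman--Wielandt inequality, $Q$ is $\sqrt{2/d}$-Lipschitz in $Z$. Gaussian concentration gives $\bar Q\le\E Q+O(\sqrt{T/d})$ and, with probability $1-1/n$,
\[
Q\ge\E Q-O(\sqrt{L/d})\ge(1-1/T)\bar Q.
\]
Thus $Q^{2T}\gtrsim n4^TT^{-3/2}$. Finally, $\omega_i\ge\lambda_i(W)_+/(2+O(L^{-2}))$ by (a).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spec}]
We take the event of Lemma~\ref{lem:spec} to be that of Lemma~\ref{lem:W}. On it, $\|H-\tau W\|\le\|u\|_\infty^2\|K\|\lesssim\nu$. This gives both bounds on $\|H\|$, and interlacing gives $|\lambda_i|\le h$ for $i\ge2$.

For the outlier we use the usual resolvent argument \cite{BGN}. Let $\phi_n(\lambda)=u^\top(\lambda I-H)^{-1}u$. For $\lambda\ge2\tau+c_0^2/2$, its Neumann series converges at a uniform geometric rate. By Lemma~\ref{lem:W}(b), $\phi_n$ and $\phi_n'$ are therefore uniformly within $o(1)$ of
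\[
\phi(\lambda)=\frac2{\lambda+\sqrt{\lambda^2-4\tau^2}}
\]
and $\phi'$ on this range. We have $1+\tau^2\ge2\tau+c_0^2$, $\phi(1+\tau^2)=1$ and $\phi'(1+\tau^2)=-1/(1-\tau^2)$. Hence $\phi_n(\lambda)=1$ has a root $\lambda=1+\tau^2+o(1)$. This root is an eigenvalue of $A$ with eigenvector $(\lambda I-H)^{-1}u$. It exceeds $h$, so it equals $\lambda_1$, and $(u^\top v)^2=1/|\phi_n'(\lambda_1)|=1-\tau^2+o(1)$.
\end{proof}

\section{Initialization}
\begin{proof}[Proof of Lemma~\ref{lem:init}]
Condition on data satisfying Lemma~\ref{lem:W}. The three displayed bounds are Gaussian tail and small-ball estimates. The upper bound on $\|\Pi y_t\|$ follows from \eqref{eq:gap}.

Let $v_i$ be orthonormal eigenvectors of $A$ for the $\lambda_i$. The variables $v_i^\top x_0$ are independent $\mathcal N(0,\beta_0^2/n)$. By Lemma~\ref{lem:W}(c) and Chebyshev's inequality, with probability $1-O(L^{3/2}/n)$,
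\[
\sum_{i\ge2}\omega_i^{2T}(v_i^\top x_0)^2\gtrsim\beta_0^2L^{-3/2}.
\]
If $\omega_i>0$, then $\lambda_i\ge\lambda_i(H)\ge2\tau\omega_i-1/L$. So for every $q_s\in[0,4]$,
\[
1-\eta q_s+\eta\lambda_i\ge\omega_i(g_s-2\eta/L)\ge\omega_ig_s(1-1/L).
\]
It follows that
\[
\|\Pi y_t\|^2\ge(1-1/L)^{2T}\frac{G_t^2}{\beta_0^2}\sum_{i\ge2}\omega_i^{2T}(v_i^\top x_0)^2\gtrsim L^{-3/2}G_t^2.\qedhere
\]
\end{proof}

\section{Frozen Sequences}
We begin with two observations.

\head{Stability}
On the event of Lemma~\ref{lem:spec}, $F_t$ is $(g_t+\eta\eps)$-Lipschitz. For any fixed $C_1,C_2$ and large $n$, we have $\prod_{t<T}(1+\eta\eps/g_t)\le2$. Hence any sequence with $z'_{t+1}=F_t(z'_t)+e_t$ satisfies
\begin{equation}\label{eq:stab}
\|z_t-z_t'\|\le2\frac{G_t}{\beta_0}\|z_0-z_0'\|+2\sum_{s<t}\frac{G_t}{G_{s+1}}\|e_s\|.
\end{equation}
Also, $N_t/G_t$ is nondecreasing, so $N_sG_t/G_{s+1}\le2N_t$ for $s<t$.

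\head{Reduction to a grid}
Since $T=O(L)$, both $G_t$ and $N_t$ lie in $[n^{-C},n^C]$ for a constant $C$. Suppose that Lemma~\ref{lem:spec} holds and $\|x_0\|\le2$. Then $G_t,J_t,a_t,b_t$ and $\Psi_{s,t}$ are $n^{O(1)}$-Lipschitz in $\theta$. Clipping an entry is $1$-Lipschitz in the level, so
\[
\|z_{t+1}(\theta)-z_{t+1}(\theta')\|\le2\|z_t(\theta)-z_t(\theta')\|+n^{O(1)}\|\theta-\theta'\|_\infty.
\]
Thus both sides of each inequality in Lemmas~\ref{lem:inc} and~\ref{lem:dec} are $n^{O(1)}$-Lipschitz in $\theta$. The right sides are at least $n^{-O(1)}$. At the cost of a factor $2$, it suffices to prove the inequalities on a deterministic grid of mesh $n^{-C'}$. This grid has $e^{O(L^2)}$ points, and $C'$ does not depend on $C_1,C_2$.

\subsection{Proof of Lemma~\ref{lem:inc}}
Fix a grid point $\theta$ and an index $l$. Let $P_l$ set the $l$th coordinate to zero, and define
\[
z_0^{(l)}=P_lx_0,\qquad z_{t+1}^{(l)}=P_lF_t(z_t^{(l)}).
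\]
If the $l$th coordinate of $z$ vanishes, then $P_lF_t(z)$ does not involve the $l$th row or column of $H$ or $K$. So $z_t^{(l)}$ is independent of $(\delta_{lj},Z_{lj})_j$.

Let $w$ be independent of this row, and write $\langle w\rangle=L\|w\|/\sqrt n+L^2\|w\|_\infty/\sqrt d$. For any prescribed constant $C$, Bernstein's inequality gives, with probability $1-e^{-CL^2}$,
\begin{equation}\label{eq:bern}
|(Kw)_l|\lesssim\frac n{\sqrt d}\langle w\rangle,\qquad |(Ww)_l|\lesssim\langle w\rangle,\qquad |(Hw)_l|\lesssim(\tau+\nu)\langle w\rangle.
\end{equation}
The second bound uses the moment form of the inequality, with $\E|\delta_{lj}Z_{lj}|^k\le p\,k!/2$ for $k\ge2$. The third uses $(Hw)_l=\tau(Ww)_l+u_l(K(u\circ w))_l$. By a union bound, \eqref{eq:bern} holds for $w=z_t^{(l)}$ and $w=[z_t^{(l)}]_{a_t}^2$, for all $l$, $t$ and grid points. We intersect this event with those of Lemmas~\ref{lem:spec} and~\ref{lem:init}.

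Since $\|F_t(z)\|\le(g_t+\eta\eps)\|z\|+\eta|m_t|$, we have $\|z_t^{(l)}\|\le4N_t$. Put $D_t=\max_l\|z_t-z_t^{(l)}\|$. The $l$th coordinate of $z_t^{(l)}$ vanishes, so $\|z_t\|_\infty\le D_t$ and $\|z_t^{(l)}\|_\infty\le2D_t$. The $l$th coordinate of $R_s(z_s^{(l)})$ vanishes as well, and therefore
\[
\|z_{s+1}^{(l)}-F_s(z_s^{(l)})\|=\eta\big|m_su_l+(Hz_s^{(l)})_l\big|
\lesssim\eta|m_s|\sqrt{\frac\mu n}+\frac{LN_s}{\sqrt n}+\frac{L^2D_s}{\sqrt d}.
\]
Inserting this into \eqref{eq:stab} gives
\[
\frac{D_t}{N_t}\lesssim\frac{\sqrt\mu+L^2}{\sqrt n}+\frac{L^3}{\sqrt d}\max_{s<t}\frac{D_s}{N_s}.
\]
As $L^3/\sqrt d=o(1)$, we obtain $D_t\lesssim L^2\sqrt{\mu/n}\,N_t$ with a constant independent of $C_1,C_2$. This fixes $C_1$ and proves the first bound.

Next, \eqref{eq:bern} gives
\[
\big|(K[z_t]_{a_t}^2)_l\big|\le\big|(K[z_t^{(l)}]_{a_t}^2)_l\big|+2a_t\|K\|D_t
\lesssim\frac n{\sqrt d}\Big(\frac{La_tN_t}{\sqrt n}+\frac{L^2a_t^2}{\sqrt d}+a_tD_t\Big)\lesssim\nu L^4N_t^2.
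\]
The constant depends on $C_1$ but not on $C_2$, which fixes $C_2$. The last bound follows from $|(Hz_t)_l|\le|(Hz_t^{(l)})_l|+\|H\|D_t$, using \eqref{eq:bern} and $\|H\|\lesssim\tau+\nu$.\qed

\subsection{Proof of Lemma~\ref{lem:dec}}
Condition on data satisfying Lemma~\ref{lem:spec}, and fix a grid point $\theta$. Each test vector $w$ is now deterministic, and $\|w\|\le1$ by \eqref{eq:gap}. The bound on $w^\top x_0$ is a Gaussian tail estimate, with failure probability $e^{-CL^2}$ for any prescribed $C$.

Let $z^\circ_0=x_0$ and $z^\circ_{t+1}=F_t(z^\circ_t)-\eta m_tu$. This removes the force and keeps the clipping levels. The map $x_0\mapsto z_t^\circ$ is odd and $(2G_t/\beta_0)$-Lipschitz. So $w^\top R_t(z_t^\circ)$ has mean zero and is $(2\eps G_t/\beta_0)$-Lipschitz in $x_0$. Gaussian concentration gives $|w^\top R_t(z^\circ_t)|\lesssim\eps\xi_t$ with probability $1-e^{-CL^2}$. By \eqref{eq:stab}, $\|z_t-z_t^\circ\|\le2J_t$, so $\|R_t(z_t)-R_t(z_t^\circ)\|\le2\eps J_t$. A union bound over $w$, $t$ and the grid finishes the proof.\qed

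\subsection{Proof of Lemma~\ref{lem:track}}
We prove by induction on $t$ that
\begin{equation}\label{eq:hyp}
x_t=z_t,\quad R(x_t)=R_t(x_t),\quad \|x_t\|\le\min\{2,4(G_t+S_t)\},\quad |m_t|\le C_*(S_t+\xi_t).
\end{equation}
Here $C_*$ is $2$ plus the constant in the first bound of Lemma~\ref{lem:dec}. The other claims are obtained along the way.

Assume \eqref{eq:hyp} at all times $s<t$, which is vacuous for $t=0$. The pairs $(q_s,m_s)_{s<t}$ are admissible, and we complete them arbitrarily to a point of $\Theta$. Comparing \eqref{eq:gd} with $F_{t-1}$ gives $x_t=z_t$. We have $\|x_0\|\le2$. For $t\ge1$ and $r=\|x_{t-1}\|$, the bound $\lambda_1+\eps\le3$ gives $\|x_t\|\le r(1+3\eta-\eta r^2)$. This function increases on $[0,2]$ because $\eta\le0.1$, so $\|x_t\|\le2$.

By \eqref{eq:gap} and Lemma~\ref{lem:init},
\begin{equation}\label{eq:sums}
\sum_{k\le s}\frac{G_s}{G_k}S_k\lesssim S_s,\qquad \sum_{k\le s}\frac{\xi_k}{S_k}\lesssim\frac{\xi_0}{S_0}\le L^2.
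\end{equation}
The hypothesis on $m_k$ therefore gives $J_s\lesssim S_s+L\xi_s$ for $s\le t$. In particular $N_t\lesssim G_t+S_t$. Lemma~\ref{lem:dec} now gives $|w^\top R(x_s)|\lesssim\eps(S_s+L\xi_s)$ for $s<t$ and each test vector $w$. Also $\|R(x_s)\|\le\eps\|x_s\|$. We apply these bounds and \eqref{eq:sums} to the identity
\[
x_t-y_t=-\eta\sum_{s<t}\Psi_{s+1,t}R(x_s)
\]
and obtain
\begin{align*}
|v^\top(x_t-y_t)|&\lesssim\eps\sum_{s<t}\frac{S_t}{S_s}(S_s+L\xi_s)\lesssim\eps L^3S_t,\\
|u^\top\Pi(x_t-y_t)|&\lesssim\eps\sum_{s<t}\frac{G_t}{G_s}(S_s+L\xi_s)\lesssim\eps(S_t+L^2\xi_t),\\
\|\Pi(x_t-y_t)\|&\lesssim\eps\sum_{s<t}\frac{G_t}{G_s}(G_s+S_s)\lesssim\eps(LG_t+S_t).
\end{align*}
This proves \eqref{eq:track}. Lemma~\ref{lem:dec} gives $|u^\top y_t|\le S_t+(C_*-2)\xi_t$. Since $\eps L^3=o(1)$, the first two lines show that $|u^\top(x_t-y_t)|=o(S_t+\xi_t)$. The bound on $m_t$ thus holds with the same $C_*$.

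By Lemma~\ref{lem:init}, $L^{-3/4}G_t+S_t\lesssim\|y_t\|\le2G_t+S_t$. Hence \eqref{eq:track} gives $\|x_t\|=(1+o(1))\|y_t\|$. This proves \eqref{eq:sizes} and the norm bound in \eqref{eq:hyp}. Finally, $N_t\lesssim L^{3/4}\|x_t\|$, so $N_t\le L$ and $\bar N_t=N_t$. By Lemma~\ref{lem:inc}, neither clipping is active at $x_t$, so $R_t(x_t)=R(x_t)$.\qed

\section{Phases I and II}
\begin{proof}[Proof of Lemma~\ref{lem:time}]
\emph{Phase I.} For $t<T_1$, \eqref{eq:sizes} gives $q_t\lesssim L^{-2}$. Therefore
\begin{equation}\label{eq:phaseI}
g_t\ge1,\qquad \log g_t=r_0+o(1),\qquad \log(S_{t+1}/S_t)=r_1+o(1).
\end{equation}
We have $S_0\ge n^{-k_0-1}$ and $S_0/G_0\ge1/n$. With \eqref{eq:gap}, this gives $T_1\le T_2\le C_4L$ for a constant $C_4$ that does not depend on $C_0$. We will take $C_0>C_4$.

\emph{Phase II.} Suppose that $T_2>T_1$. Then $G_{T_1}\ge1/L$. For $T_1\le t<T_2$ we have $q_t\lesssim G_t^2$. If $g_t<1$, then $q_t>h\ge1/L$, so $G_t\gtrsim L^{-1/2}$ and $G_{t+1}\ge1/L$. Since also $G_t\le N_t\le L$, we conclude that
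\begin{equation}\label{eq:G}
1/L\le G_t\le L\qquad(T_1\le t\le T_2).
\end{equation}

By \eqref{eq:gap}, $S_t\le G_t/L^2$ in all but the last $O(\log L)$ steps of Phase~II. For such $t$, Lemma~\ref{lem:track} gives $|v^\top x_t|\lesssim L^{-5/4}\|x_t\|$. With $h'=h+1/L$,
\[
\|x_{t+1}\|\le(g_t+\eta\eps)\|x_t\|+\eta\Delta|v^\top x_t|\le\big(1+\eta(h'-q_t)\big)\|x_t\|.
\]
Let $\kappa_t=(q_t-h')_+$. If $\kappa_t=0$, then $\kappa_{t+1}=0$, because $r(1+\eta(h'-r^2))$ increases on $[0,\sqrt{h'}]$. If $\kappa_t>0$, then $q_{t+1}\le q_t(1-\eta\kappa_t)$. In both cases $\kappa_{t+1}\le\kappa_t-\eta\kappa_t^2$, so $\kappa_t\lesssim1/(1+t-T_1)$. Adding the last $O(\log L)$ steps, in which $q_t\le4$, gives
\[
\sum_{T_1\le t<T_2}(q_t-h)_+\lesssim\log L.
\]
The negative terms of $\sum_{T_1\le t<T_2}\log g_t$ thus have total size $O(\log L)$. The whole sum is at most $2\log L$ by \eqref{eq:G}. Hence $\sum|\log g_t|\lesssim\log L$, which is \eqref{eq:plateau}.

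\emph{The value of $T_2$.} Whether or not Phase~II is empty, $1/L\le S_{T_2}\lesssim1$. So $\log(S_{T_2}/S_0)=L/2+B+o(L)$. In Phase~II, $\log(S_{t+1}/S_t)=r_2+o(1)+O(|q_t-h|)$. Combining this with \eqref{eq:phaseI} and \eqref{eq:plateau},
\begin{equation}\label{eq:count}
r_1T_1+r_2(T_2-T_1)=L/2+B+o(L).
\end{equation}
Moreover, $r_0T_1=\log(G_{T_1}/\beta_0)+o(L)\le B+o(L)$. By \eqref{eq:G}, equality holds up to $o(L)$ if $T_2>T_1$. Now \eqref{eq:count} yields
\begin{align*}
r_1T_2&\ge L/2+B-o(L),\\
r_2T_2&=L/2+B-(1-\vartheta)r_0T_1+o(L)\ge L/2+\vartheta B-o(L).
\end{align*}
Up to $o(L)$, the first line is an equality if $T_2=T_1$, and the second is an equality if $T_2>T_1$. Since $r_1$ and $r_2$ are of constant order, $T_2=T^\circ+o(L)=(1+o(1))T^\circ$.

\emph{Earlier times.} For $t\le T_2$ we have $G_t/G_{T_2}\le L^2$. This follows from \eqref{eq:phaseI} if $T_2=T_1$, and from \eqref{eq:G} and $G_t\le L$ otherwise. By \eqref{eq:gap} and \eqref{eq:sizes},
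\[
|m_t|\lesssim L^2(1+c_1)^{-(T_2-t)}+L^2/\sqrt n.
\]
This proves the last claim.
\end{proof}

\section{Phase III}\label{app:III}
We prove Lemma~\ref{lem:conv} in four steps.

\head{Approach to the leading eigenvector}
By \eqref{eq:gap}, there is $T_3=T_2+O(\log L)$ such that $G_t\le S_t/L^2$ for $T_3\le t\le T$. For these $t$, Lemmas~\ref{lem:init} and~\ref{lem:track} give
\[
N_t\lesssim1,\qquad \alpha_t:=v^\top x_t=(1+o(1))S_t,\qquad \|\Pi x_t\|\lesssim\alpha_t/L^2.
\]
Projecting \eqref{eq:gd} onto $v$ gives $\alpha_{t+1}=\alpha_t\big(1+\eta(\lambda_1-\alpha_t^2)+O(L^{-2})\big)$. Since $S_{t+1}\ge0.6S_t$, we have $\alpha_{T_3}\ge L^{-O(1)}$. While $\alpha_t\le1/2$, it grows by a factor of at least $1+\eta/2$ per step. For $\alpha_t\in[1/2,2]$,
\[
\alpha_{t+1}-\sqrt{\lambda_1}=\big(1-\eta\alpha_t(\alpha_t+\sqrt{\lambda_1})\big)(\alpha_t-\sqrt{\lambda_1})+O(L^{-2}).
\]
The first factor lies in $[0,1-\eta/2]$, so $\alpha_t$ stays in $[1/2,2]$. Hence there is $T_4=T_2+O(\log L)$ with
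\begin{equation}\label{eq:near}
\|x_t-\sqrt{\lambda_1}\,v\|\lesssim L^{-2}\qquad(T_4\le t\le T).
\end{equation}

\head{Convergence for all time}
Let
\[
\mathcal C=\{x:\|x\|_\infty\le C_1L^3\sqrt{\mu/n},\ \|Kx^2\|_\infty\le C_2\nu L^6\}.
\]
On $\mathcal C$, the map $R$ agrees with the clipped map for $\bar N_t=L$, so it is $\eps$-Lipschitz there by \eqref{eq:eps}. The Jacobian of $x\mapsto x+\eta(Ax-\|x\|^2x)$ at $\sqrt{\lambda_1}\,v$ is symmetric, with eigenvalues $1-2\eta\lambda_1$ and $1-\eta(\lambda_1-\lambda_i)$ for $i\ge2$. All of them lie in $[0,1-\eta c_0^2/2]$. This map is therefore $(1-\eta c_0^2/4)$-Lipschitz on a ball $\mathcal B$ of constant radius about $\sqrt{\lambda_1}\,v$. It follows that the GD map is $\rho$-Lipschitz on $\mathcal B\cap\mathcal C$, where $\rho=1-\eta c_0^2/8$.

The iterates with $T_4\le t\le T$ lie in $\mathcal B\cap\mathcal C$, so for these $t$,
\begin{equation}\label{eq:steps}
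\|x_{t+1}-x_t\|\lesssim L^{-2}\rho^{t-T_4}.
\end{equation}
Fix $C_0=C_4+1+10/\log(1/\rho)$, so that $\rho^{T-T_4}\le n^{-10}$. Since $N_T\lesssim1$, Lemma~\ref{lem:inc} shows that $x_T$ satisfies the constraints of $\mathcal C$ with at least a factor $2$ to spare. Because $\|K\|\lesssim n$, the ball of radius $n^{-9}$ about $x_T$ lies in $\mathcal B\cap\mathcal C$. By induction, all later iterates stay in this ball and satisfy \eqref{eq:steps}, since these steps have total length $O(n^{-10})$.

The iterates thus converge to a stationary point $x_\infty\in\mathcal C$. Summing \eqref{eq:steps} proves \eqref{eq:linear} for any $T^\star\ge T_4$. With \eqref{eq:near}, it also gives $\|x_\infty-\sqrt{\lambda_1}\,v\|\lesssim L^{-2}$. Furthermore, the bounds of Lemma~\ref{lem:inc} extend to all $t\ge T_4$ in the form
\begin{equation}\label{eq:late}
\|x_t\|_\infty\lesssim L^2\|u\|_\infty,\qquad \|Kx_t^2\|_\infty\lesssim\nu L^4,\qquad \|Hx_t\|_\infty\lesssim(\tau+\nu)L^2\|u\|_\infty.
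\end{equation}

\head{Proof of \eqref{eq:error}}
Choose the sign of $u$ so that $u^\top x_\infty\ge0$, and let $e=x_\infty-u$. By Lemma~\ref{lem:spec},
\[
\|e\|^2=2+\tau^2-2\sqrt{1-\tau^4}+O(\zeta_n)
\]
for a deterministic sequence $\zeta_n\to0$. This is \eqref{eq:error} if $\tau^2\ge\sqrt{\zeta_n}$.

Otherwise $\tau$, $\|H\|$ and $\|e\|$ are all $o(1)$. We have $R(u)=(K\circ uu^\top)u$, and $u\in\mathcal C$ by Lemma~\ref{lem:W}(a). Expanding $\nabla f(u+e)=0$ gives
\[
(I+uu^\top)e=\tau Wu+He-\big(R(x_\infty)-R(u)\big)+O(\|e\|^2)=\tau Wu+o(\|e\|).
\]
By Lemma~\ref{lem:W}(b), $\|Wu\|=1+o(1)$ and $u^\top Wu=o(1)$. Since $(I+uu^\top)^{-1}=I-uu^\top/2$, we get $\|e\|=(1+o(1))\tau$. This is \eqref{eq:error} in the remaining case, including $\tau=0$.

\head{Proof of \eqref{eq:entry}}
For $t\ge T_4$ we now have $q_t\ge1/2$ and $|m_t-q_t|\lesssim\|x_t-u\|\lesssim\tau+L^{-2}$. Rewrite \eqref{eq:gd} as
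\[
x_{t+1}-u=(1-\eta q_t)(x_t-u)+\eta(m_t-q_t)u+\eta Hx_t-\eta R(x_t).
\]
By \eqref{eq:late} and $\nu\le L^{-10}$,
\[
\|x_{t+1}-u\|_\infty\le(1-\eta/2)\|x_t-u\|_\infty+O(\tau L^2+L^{-2})\|u\|_\infty.
\]
The error at $T_4$ is $O(L^2)\|u\|_\infty$. So \eqref{eq:entry} holds from a time $T^\star=T_4+O(\log L)\le T$ onward.\qed

\section{Information-Theoretic Limit}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $X=\sqrt n\,\xs$ and $\gamma=\tau^{-2}$. For a vector $s=(s_{ij})_{i\le j}$ of nonnegative numbers, let $Y_{ij}=\sqrt{s_{ij}}X_iX_j+Z_{ij}$. Let $I(s)$ be the mutual information between $X$ and $Y$, and let $V_{ij}(s)=\E\,\mathrm{Var}(X_iX_j\mid Y)$. Given $\Omega$, our observations are equivalent to $Y$ with $s_{ij}=\gamma\delta_{ij}/d$.

We use two published facts. First, by \cite[Corollaries 1 and 2]{GWSV}, applied conditionally on the other observations,
\[
\frac{\partial I}{\partial s_{ij}}=\frac12V_{ij},\qquad
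\frac{\partial^2I}{\partial s_{ij}^2}=-\frac12\E\big[\mathrm{Var}(X_iX_j\mid Y)^2\big].
\]
Both derivatives are bounded by an absolute constant. Second, by \cite[Theorem 1]{LM} for the standard Gaussian prior, if $s_{ij}=\gamma/n$ for $i<j$ and $s_{ii}=0$, then
\[
\frac{I(s)}n\to\mathcal I(\gamma):=\frac\gamma4-\sup_{q\ge0}\Big\{\frac{\gamma q-\log(1+\gamma q)}2-\frac{\gamma q^2}4\Big\}.
\]
The maximizer is $q_*=(1-1/\gamma)_+=(1-\tau^2)_+$, and $\mathcal I'(\gamma)=(1-q_*^2)/4$. Setting $s_{ii}=\gamma/n$ changes $I(s)$ by only $O(\gamma)$.

Let $\mathcal I_n(\gamma)=n^{-1}\E_\Omega I\big((\gamma\delta_{ij}/d)_{i\le j}\big)$. Replace the variables $\gamma\delta_{ij}/d$ by their mean $\gamma/n$, one at a time. By Taylor's theorem, each replacement changes $\E I$ by $O(\gamma^2p/d^2)$. The total change in $\mathcal I_n$ is $O(\gamma^2/d)$, so $\mathcal I_n\to\mathcal I$ pointwise.

Each $V_{ij}$ is nonincreasing in every coordinate of $s$. Hence $\mathcal I_n$ is concave, and so $\mathcal I_n'(\gamma)\to\mathcal I'(\gamma)$. The same monotonicity gives
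\[
\mathcal I_n'(\gamma)=\frac1{2n^2}\sum_{i\le j}\E_\Omega[V_{ij}\mid\delta_{ij}=1]\le\frac1{2n^2}\sum_{i\le j}\E_\Omega V_{ij}.
\]
Every matrix estimator $\hat M$ therefore satisfies
\[
\E\|\hat M-M^\star\|_F^2\ge\frac2{n^2}\sum_{i<j}\E_\Omega V_{ij}\ge4\mathcal I_n'(\gamma)-O(1/n)=1-q_*^2-o(1).
\]
Take $\hat M=c\,\hat u\hat u^\top$ with the deterministic number $c=\E(\hat u^\top\xs)^2$. The left side equals $\E\|\xs\|^4-c^2=1-c^2+o(1)$. Hence $c\le q_*+o(1)$.
\end{proof}

\end{document}
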